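# When Are Linear Policies Optimal in Distributionally Robust LQG Control with Unknown Noise Means?

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider linear quadratic control from noisy outputs, where the process and measurement noises are i.i.d. with unknown laws in Wasserstein balls around Gaussian references. Linear policies are known to be optimal when these laws have zero mean. We allow unknown means in both noises, keep the mean of the initial state at zero, and give an exact test. Provided that every noise source contributes to its cost, the best affine policy is optimal among all policies if and only if it is the ordinary LQG controller for its own worst-case covariances. When the test is passed, there is a Nash equilibrium in which the adversary mixes at most two Gaussians. We then determine the loss of affine policies over a long horizon $T$, for stabilizable and observable time-invariant plants with positive definite stage weights and zero initial state. The loss is $O(\log T)$ if an explicit matrix inequality holds, and this order is attained. If the inequality fails and the plant is not asymptotically stable, the loss is $\Theta(T)$.**

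## I. Introduction

Consider the system
$$x_{t+1}=A_tx_t+B_tu_t+v_t,\qquad y_t=C_tx_t+w_t,\qquad t=0,\dots,T-1,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $y_t\in\mathbb R^p$ and $x_0=\mathrm x$. A policy $\pi\in\Pi$ chooses $u_t$ as a measurable function of $y_0,\dots,y_t$. If $\mathbb P$ is the law of $\xi=(\mathrm x,v_0,\dots,v_{T-1},w_0,\dots,w_{T-1})$, the cost of $\pi$ is
$$\mathcal J(\pi,\mathbb P)=\mathbb E\Big[x_T^\top Q_Tx_T+\sum_{t<T}\big(x_t^\top Q_tx_t+u_t^\top R_tu_t\big)\Big],\qquad Q_t\succeq0,\quad R_t\succ0 .$$
The ambiguity set $\mathcal W$ consists of all laws that satisfy two assumptions.

> **Assumption 1.** The vectors $\mathrm x,v_t,w_t$ are mutually independent, with $v_t\sim\mathbb P_v$ and $w_t\sim\mathbb P_w$ for all $t$. The initial state has mean $\mu_{\mathrm x}=0$. The noise means $\mu_v,\mu_w$ are unknown elements of given linear subspaces $\mathcal M_v\subseteq\mathbb R^n$ and $\mathcal M_w\subseteq\mathbb R^p$.

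> **Assumption 2.** For $z\in\{\mathrm x,v,w\}$, the law $\mathbb P_z$ lies within 2-Wasserstein distance $r_z>0$ of $\mathcal N(0,\widehat\Sigma_z)$, where $\widehat\Sigma_z\succ0$.

We also allow a known initial state $\mathrm x=0$, in which case $z$ ranges over $\{v,w\}$ only. With $\Pi_{\rm aff}$ the set of affine policies, we compare
$$V=\inf_{\pi\in\Pi}\sup_{\mathbb P\in\mathcal W}\mathcal J(\pi,\mathbb P)\qquad\text{and}\qquad V_{\rm aff}=\inf_{\pi\in\Pi_{\rm aff}}\sup_{\mathbb P\in\mathcal W}\mathcal J(\pi,\mathbb P).$$

For $\mathcal M_v=\{0\}$ and $\mathcal M_w=\{0\}$, Schöbi, Lanzetti, Dörfler, D'Andrea and Terpin [1, Theorem 1] prove that a linear policy and a Gaussian law form a Nash equilibrium, so that $V=V_{\rm aff}$. They show that unknown means can destroy this equilibrium, and they leave open whether affine policies remain optimal. Fiechtner and Blanchet [5, Counterexample 23] give a fully observed instance in which they do not. It remains to decide for which systems affine policies are optimal, and how much they lose otherwise.

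> **Contributions.** *Theorem 1 extends [1, Theorem 1] to unknown noise means. It gives a finite-dimensional condition that is always sufficient for $V=V_{\rm aff}$, and is necessary whenever every noise source contributes to the cost of the best affine policy. Theorem 2 treats stabilizable and observable time-invariant plants with positive definite stage weights and $\mathrm x=0$. If such a plant is not asymptotically stable, then $V_{\rm aff}-V$ is either $O(\log T)$ or $\Theta(T)$, and one matrix inequality of size at most $n$ decides which. The logarithmic bound also covers stable plants and cannot be improved in general.*

### A. Why would unknown means favor nonlinear feedback?

A mean that is shared across time can be learned. The Wasserstein ball bounds this mean, whereas a linear estimate of it is unbounded, so one expects clipping to help. This is the classical phenomenon of the bounded normal mean [8]. Here, however, the adversary can answer a nonlinearity with non-Gaussian noise, trade mean for variance, and hide one bias behind another. Under its nondegeneracy condition, Theorem 1 shows that clipping helps nonetheless, and that nothing helps when clipping does not.

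### B. Related work

The minimax argument of [1] comes from Taşkesen et al. [2], who treat zero-mean laws that may vary in time. Their later work [3] admits nonzero means but requires distinct noise terms to have vanishing cross second moments, which excludes i.i.d. noise with a nonzero mean. Nylöf et al. [4] prove affine optimality for a single ball around the law of the whole trajectory, where neither independence nor stationarity is imposed.

The closest work is [5], which assumes full state observation and so has one unknown law and no sensor bias. Besides the counterexample, it computes the best affine policy by lifting $\mu\mu^\top$ to a matrix variable, and it shows that this policy contains a running-average correction. We use both ideas. For worst-case *regret*, [5] proves under suitable assumptions that the gap between affine and general policies vanishes as $T\to\infty$. Theorem 2 shows that the gap in worst-case cost can diverge.

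Our other ingredients are the worst-case covariance formula of [6], the rank-one decomposition of Sturm and Zhang [7], and a completion argument in the style of Parrott [9].

## II. Theoretical Result

### A. An exact test for the optimality of linear policies

Write $\mu=(\mu_v,\mu_w)\in\mathcal M=\mathcal M_v\times\mathcal M_w$, and let $\Sigma=(\Sigma_z)_z$ collect the covariances. Matrices acting on $\mu$ are regarded as operators on the Euclidean space $\mathcal M$. A linear policy $K$ has cost
$$\langle P(K),\Sigma\rangle+\mu^\top M(K)\mu,\qquad \langle P,\Sigma\rangle=\sum_z\operatorname{tr}(P_z\Sigma_z),$$
where $P_z(K),M(K)\succeq0$ are given in Section II-B. Let $K^\Sigma$ be the LQG controller for zero-mean noise with covariances $\Sigma$, and let $f_T(\Sigma)$ be its cost.

Let $\mathbb G_z(\Sigma_z)$ be the Wasserstein distance between $\mathcal N(0,\Sigma_z)$ and $\mathcal N(0,\widehat\Sigma_z)$. Its square is continuous and convex, with compact sublevel sets [6]. Put $\hat\sigma_z^2=\lambda_{\min}(\widehat\Sigma_z)$ and $\mathcal D=\{\Sigma:\Sigma_z\succeq\hat\sigma_z^2I\text{ for all }z\}$. Replacing $\mu\mu^\top$ by a matrix $X$, with the convention $X_{\mathrm{xx}}=0$, gives the finite-dimensional game
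$$\min_K\max_{(\Sigma,X)\in\mathcal G}\ \mathcal J_{\rm lin}(K,\Sigma,X),\qquad \mathcal J_{\rm lin}=\langle P(K),\Sigma\rangle+\langle M(K),X\rangle, \tag{1}$$
$$\mathcal G=\big\{(\Sigma,X):\ \Sigma\in\mathcal D,\ X\succeq0,\ \operatorname{tr}X_{zz}+\mathbb G_z(\Sigma_z)^2\le r_z^2\text{ for all }z\big\}.$$
We call the last constraints the *budget constraints*. We write $\mathcal N(\mu,\Sigma)$ for the law of $\xi$ with independent Gaussian terms having these means and covariances. If $(\Sigma,\mu\mu^\top)\in\mathcal G$, this law belongs to $\mathcal W$.

> **Theorem 1 (Optimality of linear policies with unknown means).** *Under Assumptions 1 and 2, the game (1) has a saddle point. Every saddle point $(K^*,\Sigma^*,X^*)$ has the following properties.*
>
> *(a) The value of (1) is $V_{\rm aff}$, and $K^*$ is the unique optimal affine policy.*
>
> *(b) If $K^*=K^{\Sigma^*}$, then $V=V_{\rm aff}$. Moreover, there is a probability measure $\Lambda$ on at most two Gaussian laws in $\mathcal W$, both with covariances $\Sigma^*$, such that for all $\pi\in\Pi$ and $\mathbb P\in\mathcal W$,*
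> $$\mathcal J(K^*,\mathbb P)\le\int\mathcal J(K^*,\cdot)\,d\Lambda\le\int\mathcal J(\pi,\cdot)\,d\Lambda .$$
>
> *(c) If $K^*\ne K^{\Sigma^*}$ and $P_z(K^*)\neq0$ for every $z$, then $V<V_{\rm aff}$.*

**The zero-mean case.** If $\mathcal M=\{0\}$, then $X^*=0$, the condition in (b) is automatic, and $\Lambda$ is a point mass. This is [1, Theorem 1].

**Nondegeneracy.** We have $P_w(K)\neq0$ exactly when $K\ne0$. Also $P_v(K)\succeq Q_1+\dots+Q_T$, and $K^*=0$ if this sum vanishes. So (c) requires only that $K^*$ uses some feedback and that the initial state, if random, affects the cost. The latter holds, for example, if $Q_0\ne0$.

**Small radii.** Let $(K,\Sigma)$ be the zero-mean equilibrium, with multipliers $\Gamma$ as in Lemma 1 below. If $M(K)\preceq\Gamma$, then $(K,\Sigma,0)$ is a saddle point of (1), and the test is passed. By that lemma, this happens whenever the nominal LQG controller is nonzero and all radii are small enough.

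### B. Technical tools

We use purified outputs [11], whose history up to time $t$ is $\eta^t=F_t\xi$. Causal policies in $y$ and in $\eta$ are the same, and so are the affine ones. After a causal and causally invertible change of inputs $u\mapsto\tilde u$ (Appendix A), the realized cost is
$$\xi^\top N\xi+\sum_{t<T}\|\tilde u_t-\Theta_t\xi\|^2,\qquad N\succeq0. \tag{2}$$
A linear policy $\tilde u_t=K_t\eta^t$ has residuals $e_t=E_t\xi$, where $E_t=K_tF_t-\Theta_t$. Write $\mathbb E\xi=S\mu$ and $\operatorname{Cov}\xi=\boldsymbol\Sigma$, and put
$$O_t=F_tS,\qquad D_t=E_tS,\qquad Y_t=E_t\boldsymbol\Sigma F_t^\top .$$
Thus $\mathbb E\eta^t=O_t\mu$, $\mathbb Ee_t=D_t\mu$ and $\operatorname{Cov}(e_t,\eta^t)=Y_t$. The matrix $P_z(K)$ is the sum of the diagonal blocks of $N+\sum_tE_t^\top E_t$ that belong to $z$, and
$$M(K)=M_0+\sum_tD_t^\top D_t,\qquad M_0=S^\top NS .$$

On $\mathcal D$ we have $F_t\boldsymbol\Sigma F_t^\top\succeq\hat\sigma_w^2I$. Hence $K=K^\Sigma$ if and only if $Y_t=0$ for all $t$. For the same reason, $\mathcal J_{\rm lin}$ is strongly convex in $K$, uniformly on the compact convex set $\mathcal G$. Since it is linear in $(\Sigma,X)$, Sion's theorem [12] yields a saddle point. Stationarity in $K$ at a saddle point reads
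$$Y_t+D_tX^*O_t^\top=0\qquad\text{for all }t. \tag{3}$$

The first lemma describes the adversary's best response. The covariance formula is that of [6, Proposition A.4]. We also need the remainder term, which penalizes non-Gaussian laws. Put $\omega=\min_z\hat\sigma_z/r_z$.

**Lemma 1.** *Let $P_z,M\succeq0$, and let $(\Sigma^*,X^*)$ maximize $\langle P,\Sigma\rangle+\langle M,X\rangle$ over $\mathcal G$, with value $U$. The budget constraints have Lagrange multipliers $\gamma_z\ge0$. With $\Gamma=\operatorname{diag}(\gamma_vI,\gamma_wI)$, they satisfy $M\preceq\Gamma$, $(\Gamma-M)X^*=0$ and*
$$U=\max_{\Sigma\in\mathcal D}\Big\{\langle P,\Sigma\rangle+\sum_z\gamma_z\big(r_z^2-\mathbb G_z(\Sigma_z)^2\big)\Big\}. \tag{4}$$
*If $P_z\ne0$, then $\gamma_z$ is unique, $\gamma_z\ge(1+\omega)\|P_z\|$, and $\Sigma_z^*=Z_z\widehat\Sigma_zZ_z$ with $Z_z=\gamma_z(\gamma_zI-P_z)^{-1}$. If $P_z=0$, put $Z_z=I$.*

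*Let $\mathbb P\in\mathcal W$ have moments $(\mu,\Sigma)$. Couple $z$ optimally with $\hat z\sim\mathcal N(0,\widehat\Sigma_z)$, and set $W_z^2=\mathbb E\|z-\hat z\|^2$ and $\delta_z^2=\mathbb E\|z-\mu_z-Z_z\hat z\|^2$. Then*
$$\langle P,\Sigma\rangle+\mu^\top\Gamma\mu\le U-\sum_z\Big(\omega\|P_z\|\delta_z^2+\gamma_z(r_z^2-W_z^2)\Big). \tag{5}$$

*Proof.* The point $(\widehat\Sigma,0)$ satisfies the budget constraints strictly. So multipliers exist, and $(\Sigma^*,X^*)$ maximizes the Lagrangian over $\Sigma\in\mathcal D$ and $X\succeq0$. This gives the first three assertions.

Fix $z$ with $P_z\neq0$ and drop the index. Let $q$ be a unit top eigenvector of $P$, and let $\tau\geq0$. The covariance of $(I+\tau qq^\top)\hat z$ dominates $\hat\sigma^2I$, and at this covariance
$$\operatorname{tr}(P\Sigma)-\gamma\mathbb G^2\ge\big(\|P\|(2\tau+\tau^2)-\gamma\tau^2\big)\,q^\top\widehat\Sigma q .$$
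Finiteness of (4) therefore forces $\gamma>\|P\|$. Completing the square gives, for all $\tilde z$ and $\hat z$,
$$\tilde z^\top P\tilde z-\gamma\|\tilde z-\hat z\|^2=\hat z^\top PZ\hat z-(\tilde z-Z\hat z)^\top(\gamma I-P)(\tilde z-Z\hat z). \tag{6}$$
Apply (6) to optimal couplings of centered Gaussians, and note that $Z\succeq I$. It follows that the maximum of $\operatorname{tr}(P\Sigma)-\gamma\mathbb G^2$ is $\operatorname{tr}(PZ\widehat\Sigma)$. It is attained only at $Z\widehat\Sigma Z$, where $\mathbb G^2=\operatorname{tr}((Z-I)^2\widehat\Sigma)$. This last expression decreases strictly in $\gamma$, so $\gamma$ is unique. It is at most $r^2$ and at least $\hat\sigma^2\|P\|^2/(\gamma-\|P\|)^2$, so $\gamma-\|P\|\ge\omega\|P\|$.

Identity (6) also holds for $P=0$ and $Z=I$, and we obtain $U=\sum_z(\gamma_zr_z^2+\operatorname{tr}(P_zZ_z\widehat\Sigma_z))$. To prove (5), take expectations in (6) with $\tilde z=z-\mu_z$, use $W_z^2=\|\mu_z\|^2+\mathbb E\|\tilde z-\hat z\|^2$, and sum over $z$. ∎

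The second lemma is a form of the decomposition in [7]. It relies on there being only two unknown means.

**Lemma 2.** *Every $X\succeq0$ on $\mathcal M$ equals $\mathbb E[\mu\mu^\top]$ for a symmetric, finitely supported random vector $\mu\in\operatorname{range}X$ such that $\|\mu_z\|^2=\operatorname{tr}X_{zz}$ surely, for $z=v,w$.*

*Proof.* Assume $X\ne0$. Put $s_z=\operatorname{tr}X_{zz}$ and $\Omega=\operatorname{diag}(s_wI,-s_vI)$. Let $q_i$ be an orthonormal eigenbasis of $X^{1/2}\Omega X^{1/2}$, and let $\mu'=X^{1/2}\sum_i\pm q_i$ with independent fair signs. Then $\mathbb E[\mu'\mu'^\top]=X$ and $\mu'^\top\Omega\mu'=\operatorname{tr}(\Omega X)=0$. Hence $(\|\mu_v'\|^2,\|\mu'_w\|^2)=\alpha(s_v,s_w)$ for some $\alpha\ge0$ with $\mathbb E\alpha=1$. Reweight the outcomes by $\alpha$ and put $\mu=\mu'/\sqrt\alpha$. ∎

### C. Proof of Theorem 1

Throughout, $e_t,D_t,Y_t,P,M$ are evaluated at the saddle point, and $U$ is the saddle value.

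**The best affine policy.** By (5) and $M\preceq\Gamma$, every $\mathbb P\in\mathcal W$ satisfies
$$\mathcal J(K^*,\mathbb P)\le U-\omega\delta^2,\qquad \delta^2=\sum_z\|P_z\|\delta_z^2. \tag{7}$$
Conversely, draw $\mu$ from Lemma 2 applied to $X^*$. The laws $\mathcal N(\mu,\Sigma^*)$ lie in $\mathcal W$. Their average cost under the affine policy $\tilde u_t=K_t\eta^t+q_t$ is
$$\mathcal J_{\rm lin}(K,\Sigma^*,X^*)+\sum_t\|q_t\|^2\ge U,$$
with equality only for $K=K^*$ and $q=0$. This proves (a).

**Nash equilibrium.** Suppose $K^*=K^{\Sigma^*}$. Then $Y_t=0$, so (3) gives $D_tX^*O_t^\top=0$ for all $t$. We split $X^*$ according to the time at which each part becomes visible.

Let $g$ be a centered Gaussian vector with covariance $X^*$. Put $\bar g_j=\mathbb E[g\mid O_jg]$ for $0\le j<T$, and $\bar g_{-1}=0$, $\bar g_T=g$. This sequence is a martingale, so the covariances $X_j$ of the increments $\bar g_j-\bar g_{j-1}$ sum to $X^*$. Since $D_tg$ is independent of $O_tg$, we have $D_t\bar g_j=0$ for $j\le t$. Also $O_t\bar g_j=O_tg$ for $j\ge t$. Therefore
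$$D_tX_j=0\quad(t\ge j),\qquad O_tX_j=0\quad(t<j). \tag{8}$$
Because $\mathbb E\mathrm x=0$, we have $O_0\mu=\mu_w$. So the $w$-block of $X_j$ vanishes for $j\ge1$.

Lemma 2, applied to $X_0$, now gives $a\in\operatorname{range}X_0$ with
$$\|a_w\|^2=\operatorname{tr}X^*_{ww},\qquad\|a_v\|^2\le\operatorname{tr}X^*_{vv}.$$
If equality holds, set $\mu=a$. Otherwise $X_j\neq0$ for some $j\ge1$, and we pick $b\neq0$ in its range. Then $b_w=0$, and the equation $\|a_v+\beta b_v\|^2=\operatorname{tr}X^*_{vv}$ has one negative and one positive root. Let $\beta$ be the zero-mean random variable supported on these roots, and set $\mu=a+\beta b$.

Let $\Lambda$ be the distribution of $\mathcal N(\mu,\Sigma^*)$. Each value of $\mu$ has $\|\mu_z\|^2=\operatorname{tr}X_{zz}^*$ and lies in $\operatorname{range}X^*\subseteq\ker(\Gamma-M)$. Thus $\mu^\top M\mu=\langle\Gamma,X^*\rangle=\langle M,X^*\rangle$. Each law in the support of $\Lambda$ therefore belongs to $\mathcal W$ and gives $K^*$ the cost $U$. With (7), this proves the left inequality in (b).

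For the right inequality, by (2) it suffices to show $\mathbb E[e_t\mid\eta^t]=0$ under the mixture. Given $\mu$, the vectors $e_t$ and $\eta^t$ are jointly Gaussian and uncorrelated, so $\mathbb E[e_t\mid\eta^t,\mu]=D_t\mu$. By (8), this vanishes unless $\mu$ is random and $t<j$. In that case $D_t\mu=\beta D_tb$ and $O_t\mu=O_ta$. So $\eta^t$ is independent of $\beta$, and the claim follows from $\mathbb E\beta=0$. This proves (b).

**A better nonlinear policy.** If $K^*\ne K^{\Sigma^*}$, then $Y_k\theta\ne0$ for some $k$ and some unit vector $\theta$. Part (c) then follows from the next lemma, whose quantitative form is used again in Section III.

**Lemma 3.** *Suppose $p_0=\min_z\|P_z\|>0$. Fix $k<T$ and a unit vector $\theta$, and put $\zeta=\theta^\top\eta^k$. Let $\lambda_t=\operatorname{Cov}(e_t,\zeta)$ under the covariances $\Sigma^*$, and suppose $\kappa^2=\sum_{t\ge k}\|\lambda_t\|^2>0$. Then $V\le V_{\rm aff}-c\kappa^2$. The constant $c>0$ depends only on $k$, the matrices $A_t,C_t$ with $t\le k$, the references, the radii, and upper bounds on $V_{\rm aff}/\kappa^2$ and $V_{\rm aff}/p_0$.*

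*Proof.* Let $\varphi=(\zeta-h)_+$, with $h>0$ chosen below. Define $\pi_\varepsilon$ by subtracting $\varepsilon\varphi\lambda_t/\kappa$ from $K_t^*\eta^t$ for every $t\ge k$. With $\bar e=\sum_{t\ge k}\lambda_t^\top e_t/\kappa$, formula (2) gives
$$\mathcal J(\pi_\varepsilon,\mathbb P)=\mathcal J(K^*,\mathbb P)-2\varepsilon\,\mathbb E[\bar e\varphi]+\varepsilon^2\,\mathbb E[\varphi^2]. \tag{9}$$
Note that $\bar e^2\le\sum_t\|e_t\|^2$.

Fix $\mathbb P\in\mathcal W$ with mean $\mu$, and use the couplings of Lemma 1 independently for all noise terms. Replacing each $z$ by $z^\circ=\mu_z+Z_z\hat z$ produces noise with law $\mathcal N(\mu,\Sigma^*)$. We mark quantities computed from this noise by a circle. There is a constant $\rho$, depending only on the data up to time $k$, the references and the radii, such that
$$\|\zeta\|_{L^2}\le\rho,\qquad\|\zeta^\circ\|_{L^2}\le\rho,\qquad\|\zeta-\zeta^\circ\|^2_{L^2}\le\rho^2\sum_z\delta_z^2\le\rho^2\delta^2/p_0 .$$

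*Gaussian noise.* We have $\zeta^\circ\sim\mathcal N(m_0,\sigma^2)$ with $|m_0|\le\rho$ and $\hat\sigma_w\le\sigma\le\rho$. Moreover, $\operatorname{Cov}(\bar e^\circ,\zeta^\circ)=\kappa$ and $|\mathbb E\bar e^\circ|^2\le\mu^\top M\mu\le V_{\rm aff}$. Gaussian integration by parts and the Mills-ratio bound give, for $h>m_0$,
$$\mathbb E[\bar e^\circ\varphi^\circ]=\kappa\Pr(\zeta^\circ>h)+\mathbb E\bar e^\circ\,\mathbb E\varphi^\circ,\qquad \mathbb E\varphi^\circ\le\frac{\sigma^2}{h-m_0}\Pr(\zeta^\circ>h).$$
Choose $h=\rho+2\rho^2\sqrt{V_{\rm aff}}/\kappa$, which does not depend on $\mathbb P$. With $\bar\Phi$ the standard normal tail,
$$\mathbb E[\bar e^\circ\varphi^\circ]\ge g_0:=\frac\kappa2\,\bar\Phi\Big(\frac{h+\rho}{\hat\sigma_w}\Big).$$

*General noise.* The differences $z-z^\circ$ are centered and independent, so $\|\bar e-\bar e^\circ\|_{L^2}\le\delta$. Also $\|\varphi\|_{L^2}\le\rho$ and $\|\bar e^\circ\|_{L^2}^2\le\langle P,\Sigma^*\rangle+\mu^\top M\mu\le2V_{\rm aff}$. Since the hinge is 1-Lipschitz,
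$$\big|\mathbb E[\bar e\varphi]-\mathbb E[\bar e^\circ\varphi^\circ]\big|\le\rho'\delta,\qquad\rho'=\rho\big(1+\sqrt{2V_{\rm aff}/p_0}\big).$$

Inserting these bounds and (7) into (9) gives
$$\mathcal J(\pi_\varepsilon,\mathbb P)\le V_{\rm aff}-\omega\delta^2-2\varepsilon g_0+2\varepsilon\rho'\delta+\varepsilon^2\rho^2\le V_{\rm aff}-2\varepsilon g_0+\varepsilon^2(\rho^2+\rho'^2/\omega).$$
The best $\varepsilon>0$ yields $V\le V_{\rm aff}-g_0^2/(\rho^2+\rho'^2/\omega)$. ∎

### D. On the absence of a pure equilibrium

The absence of a pure equilibrium does not by itself decide whether $V=V_{\rm aff}$. Two nearly identical examples show this.

**The counterexample of [1].** Let $T=2$, $\mathrm x=0$ and $A_t=B_t=C_t=1$, with cost $x_2^2+u_0^2+u_1^2$. Let $(\widehat\Sigma_v,r_v)=(1,3)$ and $(\widehat\Sigma_w,r_w)=(9,1)$, with both means free. It is shown in [1, Section II-D] that no affine policy and Gaussian law form an equilibrium. We show that $V<V_{\rm aff}$.

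First, $K^*\ne0$. The zero policy costs $40$ when $\mu_v^2=8$ and $\Sigma_v=4$. The policy $u_0=0$, $u_1=-y_1/4$ has $P_v=13/8$, $P_w=1/8$ and $M\preceq\operatorname{diag}(13/4,5/4)$. Identity (6), with these two diagonal entries as $\gamma_v$ and $\gamma_w$, bounds its worst-case cost by $35$.

Now suppose $K^*=K^{\Sigma^*}$. Then $u_0=0$ and $u_1=-ky_1/2$ for some $k\in(0,1)$. Up to nonzero factors, $D_0\mu=\mu_v$ and $D_1\mu=(2-k)\mu_v-k\mu_w$. Since $O_1$ is invertible, (3) confines the range of $X^*$ to the line $(2-k)\mu_v=k\mu_w$. At $t=0$, (3) gives $X^*_{vw}=0$. Hence $X^*=0$, and the construction in (b) produces a pure equilibrium, a contradiction. So (c) applies.

**Randomization can be necessary.** Change $B_1$ to $0$. The zero policy still has worst-case cost $40$. It is a best response to the fair mixture of $\mu_v=\pm\sqrt8$ with $\Sigma_v=4$ and nominal measurement noise, because $y_0$ is then independent of the process noise. So $V=V_{\rm aff}=40$. Against any single known law, the cost can be held to $2\Sigma_v+2\mu_v^2\le32$, so no pure equilibrium exists.

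## III. Long Horizons

> **Assumption 3.** The initial state is $\mathrm x=0$. The matrices $A,B,C$, the stage weights $Q,R\succ0$, the terminal weight, the references, the radii and $\mathcal M$ do not depend on $t$ or $T$. The pair $(A,B)$ is stabilizable and $(A,C)$ is observable.

Implied constants are independent of $T$ and of $\mathbb P\in\mathcal W$. Let $f(\Sigma)$ be the optimal average cost of the zero-mean LQG problem. Define the cheapest steady state under a known bias by
$$\mu^\top M_\infty\mu=\min\{x^\top Qx+u^\top Ru:\ x=Ax+Bu+\mu_v\}.$$
Consider the concave program
$$J_\infty=\max_{(\Sigma,X)\in\mathcal G}\ f(\Sigma)+\langle M_\infty,X\rangle. \tag{10}$$
Its budget constraints have unique multipliers $\bar\gamma_v,\bar\gamma_w$, as shown below. The decisive condition is
$$\chi^\top Q\chi\le\bar\gamma_v\|(I-A)\chi\|^2+\bar\gamma_w\|C\chi\|^2\quad\text{whenever}\quad b(\chi):=\big((I-A)\chi,\,-C\chi\big)\in\mathcal M. \tag{11}$$

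> **Theorem 2 (Logarithmic or linear loss).** *Under Assumptions 1–3, $V\ge TJ_\infty-O(1)$, and the following hold.*
>
> *(a) If (11) holds, then $V_{\rm aff}\le TJ_\infty+O(\log T)$, and so $V_{\rm aff}-V=O(\log T)$. There is a scalar instance satisfying (11) with $V_{\rm aff}-V=\Theta(\log T)$.*
>
> *(b) If (11) fails and $A$ has an eigenvalue of modulus at least one, then $V_{\rm aff}-V=\Theta(T)$. For Schur stable $A$, the same conclusion holds if (11) fails and $\liminf_T\|P_w(K^*)\|/T>0$.*

**Interpretation.** The bias $b(\chi)$ holds the state at $\chi$ while the sensor reads zero. Condition (11) says that such a hidden offset never costs the controller more than the budget it consumes, valued at the prices $\bar\gamma_z$. It is vacuous if $b(\chi)\in\mathcal M$ only for $\chi=0$, which is the rank condition of offset-free control [10].

**Example.** Let $A=B=C=Q=R=1$, with both means free. Then (11) reads $\bar\gamma_w\ge1$. The stationary filtering error variance is at most $\sqrt{\Sigma_v\Sigma_w}$, so $\bar\gamma_wr_w^2\le J_\infty=O(r_w)$ as $r_w\to\infty$. For large $r_w$, affine policies therefore lose a fixed amount per step.

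### A. Technical tools

We use a standard consequence of Assumption 3 (see [13] and its control dual). The control and filter Riccati recursions converge exponentially, uniformly over compact sets of positive definite $\Sigma$. Hence the finite-horizon LQG loops have bounded gains and are uniformly exponentially stable, and $f_T(\Sigma)=Tf(\Sigma)+O(1)$. The function $f$ is concave and smooth.

**The static problem.** Let $(\Sigma^\infty,X^\infty)$ solve (10). Write $\langle P^\infty,\Sigma\rangle$ for the average cost, under covariances $\Sigma$, of the stationary LQG controller designed for $\Sigma^\infty$. This linear function majorizes $f$ and agrees with it at $\Sigma^\infty$, so $P^\infty=\nabla f(\Sigma^\infty)$. Thus $(\Sigma^\infty,X^\infty)$ also solves the linearized problem, with the same value and the same multipliers.

Lemma 1 therefore applies with $(P,M,U)=(P^\infty,M_\infty,J_\infty)$. Since $P_v^\infty\succeq Q$, the multiplier $\bar\gamma_v$ is unique. So is $\bar\gamma_w$ if $P_w^\infty\ne0$. If $P_w^\infty=0$, the linearized objective does not involve $w$, and complementary slackness forces $\bar\gamma_w=0$. We write $\bar\Gamma=\operatorname{diag}(\bar\gamma_vI,\bar\gamma_wI)$.

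**Constant disturbances.** Let $(\bar x,\bar u)$ be the optimal steady state for $\mu_v$. Its optimality conditions give a vector $q$, linear in $\mu_v$, such that along every trajectory with $v_t\equiv\mu_v$,
$$x_t^\top Qx_t+u_t^\top Ru_t=\mu^\top M_\infty\mu+\|x_t-\bar x\|_Q^2+\|u_t-\bar u\|_R^2+q^\top(x_{t+1}-x_t).$$
The last term telescopes. It follows that the minimal cost over $j$ steps from a state $x$ is $j\,\mu^\top M_\infty\mu+O(\|x\|^2+\|\mu\|^2)$. For the upper bound, use stabilizing feedback around $(\bar x,\bar u)$. For the lower bound, absorb the final linear term into the quadratic terms of the last stage.

In particular, $M_0=TM_\infty+O(1)$. Now run a linear policy on $\xi=S\mu$ for $j\le T$ steps, and minimize (2) over the remaining inputs. This gives
$$\sum_{t<j}\|D_t\mu\|^2=\sum_{t<j}\big(x_t^\top Qx_t+u_t^\top Ru_t-\mu^\top M_\infty\mu\big)+O(\|\mu\|^2+\|x_j\|^2). \tag{12}$$

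**Lower bound on $V$.** By Lemmas 1 and 2, there is a mean $a$ with $\mathcal N(a,\Sigma^\infty)\in\mathcal W$ and $a^\top M_\infty a=\langle M_\infty,X^\infty\rangle$. By (2), every policy costs at least $f_T(\Sigma^\infty)+a^\top M_0a=TJ_\infty-O(1)$ under this law.

### B. Proof of the upper bound in Theorem 2(a)

Add a feedforward signal $\nu_t$ to the stationary LQG controller for $\Sigma^\infty$:
$$\iota_t=y_t-C\hat x_t,\qquad u_t=G_1\hat x_t+G_2\iota_t+\nu_t,\qquad\hat x_{t+1}=A\hat x_t+Bu_t+H\iota_t,\qquad\hat x_0=0 .$$
Here $A+BG_1$ and $A-HC$ are Schur stable. The innovation $\iota_t$ does not depend on $\nu$. Both $\iota_t$ and $\psi_t=(Q^{1/2}x_t,R^{1/2}u_t)$ are outputs of a stable time-invariant system driven by $(v,w,\nu)$.

**Steady state.** Under constant inputs $(\mu,\nu)$, write $\iota_t\to O_\infty\mu$ and $\psi_t\to\Psi_1\mu+\Psi_2\nu$. As $\nu$ varies, the limit $(x,u)$ ranges over all solutions of $x=Ax+Bu+\mu_v$. Hence, for some matrix $D$,
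$$\|\Psi_1\mu+\Psi_2\nu\|^2=\mu^\top M_\infty\mu+\|\Psi_2(\nu-D\mu)\|^2. \tag{13}$$
If $O_\infty\mu=0$, then $\mu=b(\chi)$ with $\chi=\lim(x_t-\hat x_t)$, and $\nu=0$ gives $(x,u)=(\chi,0)$. Put $\Xi=\bar\Gamma-M_\infty\succeq0$. By (11) and (13),
$$\|\Psi_2D\mu\|^2\le\mu^\top\Xi\mu\qquad\text{for }\mu\in\ker O_\infty .$$
Let $\mathrm{pr}$ be a projection of $\mathcal M$ onto $\ker O_\infty$ that is orthogonal for the semidefinite form $\Xi$. The map $D(I-\mathrm{pr})$ vanishes on $\ker O_\infty$, so it equals $LO_\infty$ for some $L$. For every $\mu\in\mathcal M$,
$$\|\Psi_2(LO_\infty-D)\mu\|^2=\|\Psi_2D\,\mathrm{pr}\,\mu\|^2\le\|\mathrm{pr}\,\mu\|_\Xi^2\le\|\mu\|_\Xi^2 .$$
So the choice $\nu=LO_\infty\mu$ makes (13) at most $\mu^\top\bar\Gamma\mu$.

**The policy.** Take $\nu_0=0$ and $\nu_t=t^{-1}L\sum_{s<t}\iota_s$. Let $\psi^0$ be the response with $\nu\equiv0$. Impulse responses decay exponentially, and second moments are bounded on $\mathcal W$. Hence, uniformly in $s$,
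$$\mathbb E\nu_t=LO_\infty\mu+O(1/t),\qquad\operatorname{Cov}\nu_t=O(1/t),\qquad\operatorname{Cov}(\psi_s^0,\nu_t)=O(1/t).$$
Stable filtering preserves these orders, and $\operatorname{tr}\operatorname{Cov}\psi_t^0\le\langle P^\infty,\Sigma\rangle$. Therefore, by (5),
$$\mathbb E\|\psi_t\|^2\le\langle P^\infty,\Sigma\rangle+\mu^\top\bar\Gamma\mu+O\big(\tfrac1{t+1}\big)\le J_\infty+O\big(\tfrac1{t+1}\big).$$
The terminal cost is $O(1)$. Summing over $t$ proves the bound. ∎

**Remark.** This linear policy does not depend on $T$. Under (11), it and $\mathcal N(a,\Sigma^\infty)$ form a Nash equilibrium of the infinite-horizon average-cost game.

### C. Proof of Theorem 2(b)

The stationary LQG controller shows that $V_{\rm aff}=O(T)$. Taking $\Sigma=\widehat\Sigma$ in (4) then shows that the multipliers of the horizon-$T$ game satisfy $\gamma_z=O(T)$. For a fixed noise trajectory $\xi$, let $\|\xi\|_K$ be the square root of the realized cost under $K$. This is a seminorm.

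**Affine policies exceed the static value.** We claim that $\liminf V_{\rm aff}/T>J_\infty$. Otherwise, along a subsequence, $V_{\rm aff}/T\to J_\infty$ and $\Gamma/T$ converges to some $\Gamma'$. From $\Gamma\succeq M_0$ we get $\Gamma'\succeq M_\infty$. From (4) and $\langle P(K^*),\Sigma\rangle\ge f_T(\Sigma)$ we get
$$J_\infty\ge f(\Sigma)+\sum_z\gamma_z'\big(r_z^2-\mathbb G_z(\Sigma_z)^2\big)\qquad\text{for all }\Sigma\in\mathcal D.$$
So $\gamma'$ is a multiplier vector of (10), and $\Gamma'=\bar\Gamma$.

Next, for some $c>0$,
$$V_{\rm aff}\ge\mathcal J_{\rm lin}(K^*,\Sigma^\infty,X^\infty)\ge TJ_\infty-O(1)+c\sum_t\big\|(K^*_t-K_t^{\Sigma^\infty})F_t\big\|_F^2 .$$
The last sum is thus $o(T)$. Fix $\chi$ with $b=b(\chi)\in\mathcal M$. Let $\xi'$ have $v_0=A\chi$, $w_0=C\chi$ and all other entries zero. Stability gives $\|\xi'\|_{K^{\Sigma^\infty}}=O(1)$, and hence $\|\xi'\|_{K^*}=o(\sqrt T)$.

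Under the noise $Sb+\xi'$, every linear policy sees $y\equiv0$ and applies $u\equiv0$, while $x_t=\chi$ for $t\ge1$. Consequently,
$$\sqrt{(T-1)\chi^\top Q\chi}\le\|Sb\|_{K^*}+\|\xi'\|_{K^*}\le\sqrt{b^\top\Gamma b}+o(\sqrt T).$$
Dividing by $\sqrt T$ and passing to the limit gives (11). This contradiction proves the claim.

**Early outputs stay correlated with the residuals.** Let $K^0=K^{\Sigma^*}$, with corresponding matrices $D_t^0$. By the optimality of $K^0$ for $\Sigma^*$ and by (3),
$$\langle P(K^*),\Sigma^*\rangle-f_T(\Sigma^*)=\sum_t\langle Y_t,K^*_t-K_t^0\rangle=-\sum_t\langle D_tX^*,D_t-D_t^0\rangle .$$
Adding $\langle M(K^*),X^*\rangle$ gives the identity
$$V_{\rm aff}=f_T(\Sigma^*)+\langle M_0,X^*\rangle+\sum_t\langle D_tX^*,D_t^0\rangle .$$
The first two terms total at most $TJ_\infty+O(1)$. By the claim, the sum is therefore $\Omega(T)$.

Stability and (12) give $\sum_{t<j}\|D_t^0\|_F^2=O(j+1)$. Also $\sum_t\|D_t\|_F^2\le\operatorname{tr}\Gamma=O(T)$. So the terms with $t<n$ contribute $O(\sqrt T)$, and Cauchy–Schwarz yields
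$$\sum_{t\ge n}\|D_tX^*\|_F^2=\Omega(T).$$
The vector $O_n\mu$ has entries $\mu_w+\sum_{i<t}CA^i\mu_v$ for $0\le t\le n$. By observability, $O_n$ is injective, and it does not depend on $T$. By (3), $\operatorname{Cov}(e_t,\eta^n)=-D_tX^*O_n^\top$ for $t\ge n$. Hence some coordinate vector $\theta$ gives $\kappa^2=\Omega(T)$ in Lemma 3, with $k=n$.

Since $P_v(K^*)\succeq(T-1)Q$, Lemma 3 now proves $V_{\rm aff}-V=\Omega(T)$, provided that $\|P_w(K^*)\|=\Omega(T)$.

**An unstable or marginal mode forces feedback.** It remains to verify this last condition when $A\chi=\lambda\chi$ with $|\lambda|\ge1$ and $\|\chi\|=1$. Extend the seminorm to complex vectors. Fix $j$ and $1\le s\le T-j$. Take $v_{s-1}=\chi$ and $w_t=-CA^{t-s}\chi$ for $s\le t<s+j$, with all other noise zero. Outputs and inputs vanish before time $s+j$, so the cost is at least $j\lambda_{\min}(Q)$.

Let $P_{z,t}$ be the diagonal blocks whose sum is $P_z(K^*)$. The triangle inequality gives
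$$j\lambda_{\min}(Q)\le2\operatorname{tr}P_{v,s-1}+c_j\sum_{t=s}^{s+j-1}\operatorname{tr}P_{w,t},$$
where $c_j$ depends only on $j,A,C$. Summing over $s$,
$$(T-j)\,j\,\lambda_{\min}(Q)\le2\operatorname{tr}P_v+jc_j\operatorname{tr}P_w .$$
Since $\operatorname{tr}P_v\le V_{\rm aff}/\hat\sigma_v^2=O(T)$, a large fixed $j$ gives $\operatorname{tr}P_w=\Omega(T)$. ∎

### D. The logarithm in Theorem 2(a) is attained

Take $A=1/2$, $C=1$, unit weights, unit reference variances and unit radii. Let $\mathcal M_v=\mathbb R$ and $\mathcal M_w=\{0\}$, so that (11) is vacuous, and write $\mu=\mu_v$. We fix a sufficiently small $B\ne0$.

As $B\to0$, we have $M_\infty=(1/4+B^2)^{-1}\to4$ and $P_v^\infty\to4/3$. So $\bar\gamma_v\ge M_\infty>2P_v^\infty$, and $\mathbb G_v(\Sigma_v^\infty)=P_v^\infty/(\bar\gamma_v-P_v^\infty)<1$. Complementary slackness gives $X^\infty=a^2$ with $0<a\le1$. Also $P_w^\infty>0$, because the regulator and filter gains are nonzero.

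**Affine policies.** Under the bias $a$, the optimal steady input has modulus $(4+o(1))|B|a$ as $B\to0$. The LQG regulator gain has modulus $(2/3+o(1))|B|$, and the steady state estimate has modulus at most $(2+o(1))a$. So the LQG loop settles at a steady state that costs strictly more than $M_\infty a^2$.

Let $D_t^0$ now belong to $K^{\Sigma^\infty}$. By (12) and the exponential convergence of the gains, $\sum_{t<j}(D_t^0a)^2\ge cj-O(1)$ for all $j\le T$, with $c>0$. Minimizing over each $K_t$ separately gives
$$V_{\rm aff}\ge\min_K\mathcal J_{\rm lin}(K,\Sigma^\infty,a^2)=f_T(\Sigma^\infty)+M_0a^2+\sum_t\frac{(D_t^0a)^2}{1+I_t},$$
where $I_t=a^2O_t^\top(F_t\boldsymbol\Sigma F_t^\top)^{-1}O_t$ is evaluated at $\Sigma^\infty$. We have $F_t^\top(F_t\boldsymbol\Sigma F_t^\top)^{-1}F_t\preceq\boldsymbol\Sigma^{-1}\preceq I$, and $\eta^t$ involves only $t$ process noises. Hence $I_t\le t$. Summation by parts gives $V_{\rm aff}\ge TJ_\infty+c\log T-O(1)$.

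**A nonlinear policy.** The worst-case means are $\pm a$, so early on it suffices to learn a sign. Fix $\mathbb P\in\mathcal W$, and put $d=\big||\mu|-a\big|$ and $\delta_0^2=\delta_v^2+\delta_w^2$, with the couplings of Lemma 1 for the static problem. The norm $\|v-\mu-\hat v\|_{L^2}$ is within $\delta_v$ of $\sqrt{1-a^2}$, so $ad\le|\mu^2-a^2|\le1-W_v^2+2\delta_0$. Thus (5) gives, for some $c_1>0$,
$$\langle P^\infty,\Sigma\rangle+M_\infty\mu^2\le J_\infty-c_1(\delta_0^2+d^2). \tag{14}$$

Here $O_\infty$ is a nonzero scalar. Put $\hat\mu_0=0$ and $\hat\mu_t=(tO_\infty)^{-1}\sum_{s<t}\iota_s$. Let $\operatorname{sat}$ denote clipping to $[-1,1]$, and let $j=\lceil\varepsilon T\rceil$ with $0<\varepsilon\le1$. In the controller of Section III-B, use
$$\nu_t=Da\operatorname{sat}(2\hat\mu_t/a)\quad(t<j),\qquad\nu_t=D\hat\mu_t\quad(t\ge j).$$
For comparison, let $\nu_t'=Da\operatorname{sign}\mu$ for $t<j$, with $\operatorname{sign}0=1$, and let $\nu_t'=\nu_t$ for $t\ge j$. The implied constants below do not depend on $\varepsilon$. By (13) and the estimates of Section III-B, the cost of $\nu'$ is at most
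$$T\big(\langle P^\infty,\Sigma\rangle+M_\infty\mu^2\big)+O\big(jd^2+1+\log(1/\varepsilon)\big).$$
All signals are bounded in $L^2$ and the loop is stable. So replacing $\nu'$ by $\nu$ changes the cost by $O\big(\sum_{t<j}\|\nu_t-\nu_t'\|_{L^2}\big)$. We bound this sum in two cases.

- If $d>a/4$, the sum is $O(j)=O(jd^2)$.
- If $d\le a/4$, then $|\nu_t-\nu'_t|=O\big((|\hat\mu_t-\mu|-a/4)_+\big)$. Under the coupled Gaussian noise $z^\circ=\mu_z+Z_z\hat z$, the error $\hat\mu_t^\circ-\mu$ has mean and variance $O(1/t)$. The $L^2$ norms of $(|\hat\mu^\circ_t-\mu|-a/4)_+$ therefore have a bounded sum. Also $\|\hat\mu_t-\hat\mu_t^\circ\|_{L^2}=O(\delta_0/\sqrt t)$. So the sum is $O(1+\delta_0\sqrt T)$.

With (14), the cost of $\nu$ is at most
$$TJ_\infty-c_1T(\delta_0^2+d^2)+c_2\big(\varepsilon Td^2+\delta_0\sqrt T+1+\log(1/\varepsilon)\big)$$
for some $c_2>0$. For $\varepsilon=\min\{1,c_1/c_2\}$, this is at most $TJ_\infty+O(1)$, uniformly over $\mathcal W$. Hence $V=TJ_\infty+O(1)$ and $V_{\rm aff}-V=\Theta(\log T)$. ∎

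## IV. Conclusion

With unknown stationary noise means and a zero-mean initial state, a nondegenerate best affine policy is optimal exactly when it is the ordinary LQG controller for its worst-case covariances. For the time-invariant plants of Theorem 2, the long-run loss depends on whether a hidden steady-state offset is worth its budget.

Three cases are not settled here. The first is an unknown mean of the initial state, for which Lemma 2 is unavailable. The second is the converse in Theorem 1 when some noise source does not affect the cost of $K^*$. The third is a stable plant that violates (11) and whose best affine feedback fades as the horizon grows.

## Appendix A. Matrix definitions

Write the stacked states as $\mathbf Hu+\mathbf G\xi$, and let $\mathbf Q=\operatorname{diag}(Q_0,\dots,Q_T)$ and $\mathbf R=\operatorname{diag}(R_0,\dots,R_{T-1})$. The purified output is
$$\eta_t=y_t-C_t(\mathbf Hu)_t=C_t(\mathbf G\xi)_t+w_t,$$
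and $F_t\xi=(\eta_0,\dots,\eta_t)$. Factor $\mathbf R+\mathbf H^\top\mathbf Q\mathbf H=\Delta^\top\Delta$ with $\Delta$ lower triangular and invertible. Then (2) holds with
$$\tilde u=\Delta u,\qquad\Theta=-\Delta^{-\top}\mathbf H^\top\mathbf Q\mathbf G,\qquad N=\mathbf G^\top\mathbf Q\mathbf G-\Theta^\top\Theta,$$
where $\Theta_t$ is the $t$-th block row of $\Theta$. We have $N\succeq0$ because $\xi^\top N\xi$ is the minimum of the realized cost over $u$.
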